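# A Quasi-Polynomial Price of Privacy for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds control the sample complexity of a deep network through the ratio $\Lambda$ between a norm of its weights and its margin. Bassily, Mohri and Suresh asked whether differentially private learners can have such guarantees with no dependence on the network size. We show that they can under pure $\varepsilon$-differential privacy, at a cost that depends sharply on the norm.

For the $\ell_1$ path norm and inputs in $[-1,1]^d$, about $\exp(O(\log^3\Lambda))\log(d)/\varepsilon$ examples suffice at every depth and width. For large $d$, $\exp(\Omega(\log^2\Lambda))\log(d)/\varepsilon$ examples are necessary, already for a class of ReLU networks that can be learned without privacy from $O(\Lambda^3)$ examples. For the product of Frobenius norms and Euclidean inputs, $\tilde O(\Lambda^2/\varepsilon)$ examples suffice at every depth, width and dimension, as for halfspaces.

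## 1 Introduction

Deep networks often have more parameters than training examples, so their generalization is studied through the size of their weights [3, 12, 15]. A margin bound says that a network of norm $R$, which classifies most of the sample with margin $\rho$, generalizes once the sample size exceeds roughly $\Lambda^2$, where $\Lambda=R/\rho$. Two norms are standard. For inputs with bounded coordinates one uses the $\ell_1$ norms of the incoming weights, or the smaller *path norm*. For inputs in a Euclidean ball one uses the product of the Frobenius norms of the layers.

These bounds do not carry over to differential privacy [5]. Their proofs cover the class on the observed sample, while a learner with pure privacy needs a cover chosen before the sample is seen [9]. Bassily, Mohri and Suresh [20] proved the first private margin bound for networks. It grows polynomially with the width and exponentially with the depth. They posed as an open problem whether the explicit dependence on the network size can be removed [21].

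We answer this question for both norms. For the path norm we give a private margin bound that is independent of depth and width and quasi-polynomial in $\Lambda$ (Theorem 4.1). We then show that quasi-polynomial growth is unavoidable (Theorem 5.1). Pure privacy therefore has a superpolynomial cost on the most classical norm-bounded family of networks. For Frobenius norms this cost disappears, and we obtain the rate of linear classifiers up to logarithms (Theorem 6.1).

Both upper bounds replace the network by a random function with a short description. For the path norm we smooth the activations and then remove the smoothing gradually. We track the values of the neurons by $O(\log^2\Lambda)$ Newton steps, each estimated by sampling paths. For Frobenius norms we reduce the input dimension, the width and the depth separately. In the lower bound, the input decides at which layers the network is nonlinear, and a description fixed in advance must prepare for all these choices.

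## 2 Related Work

Bounds in terms of $\ell_1$ norms go back to Bartlett [3], and path norms were studied in [12]. For ReLU networks of depth $L$, Golowich, Rakhlin and Shamir [15] obtain sample complexity $O(\Lambda^2(L+\log d))$ under $\ell_1$ norms and $O(\Lambda^2L)$ under Frobenius norms. Further width-independent bounds, for general activations, appear in [22, 23, 24, 25]. None of these results is private.

For halfspaces with a margin, the private sample complexity at constant error is $\tilde\Theta(\Lambda^2/\varepsilon)$ [18]. The upper bound uses a random projection. Factoring a network layer through a frozen random projection is used for privacy in [20] and for training cost in [19]. In general, pure private learning is characterized by probabilistic representations [9] and by one-way communication [10]. Our sketches are a real-valued form of the former, and are close to the approximate descriptions of Daniely and Granot [16].

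We borrow several other tools. The smoothness condition behind our Newton step is Bach's generalized self-concordance [8]. Grill et al. [17] linearize a smoothed recursion around a coarse recursive estimate, for discounted planning. Goldberg and Chen [14] solve optimal stopping with a nesting depth that depends polynomially on the inverse accuracy. Our recursion has no discount, and its nesting depth is polylogarithmic.

The lower bound uses the density-restoring argument of [11]. Section 6 uses Maurey sampling [2] and randomized multilevel Monte Carlo [7, 13]. Its depth reduction is related to the near-rank-one layers of [15] and to the covering argument of [1].

## 3 Preliminary

Matrices are written in bold capitals. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf W\|_{1,\infty}$ for the largest $\ell_1$ norm of a row. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $0<\varepsilon\le1$, $0<\beta\le1/2$ and $\Lambda=R/\rho\ge1$.

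A *network* is a finite directed acyclic graph with one output node. A source computes a coordinate $x_j$. Any other node $u$ computes $f_u=\varphi_u(\sum_c w_{uc}f_c)$, where $\varphi_u:\mathbb R\to\mathbb R$ is an arbitrary 1-Lipschitz function. This includes biases and skip connections. The learner need not know the graph or the activations.

Set $P_u=1$ at a source and $P_u=\sum_c|w_{uc}|P_c$ elsewhere. The *path norm* is the value of $P$ at the output. A network is *layered* if it has the form $h_0=x$, $h_l=\sigma_l(\mathbf W_lh_{l-1})$, $f=h_L$, with $\sigma_l$ acting coordinatewise. Its path norm is at most $\prod_l\|\mathbf W_l\|_{1,\infty}$.

**Definition 3.1 (Differential privacy [5]).** An algorithm is *$\varepsilon$-private* if changing one example changes the probability of every set of outputs by a factor of at most $e^\varepsilon$.

### 3.1 Private Margin Guarantees

The learner receives $m$ independent examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$. It outputs a classifier $h$, whose error under the same distribution is $\mathrm{err}(h)$. For a class $\mathcal F$, let
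$$\hat e=\min_{f\in\mathcal F}\ \frac1m\,\#\{i:\ y_if(x_i)\le\rho\}.$$
The known result for networks is the following.

**Theorem 3.1 ([20]).** Consider networks with $L$ layers of $N$ neurons, an $\eta$-Lipschitz sigmoid activation, Frobenius norms at most $b$, and inputs in the unit ball. There is an $\varepsilon$-private learner with $\mathrm{err}(h)\le\hat e+\tilde O(\sqrt{\Delta/m}+\Delta/(\varepsilon m))$ with high probability, where $\Delta=N(2\eta b)^{2L}/\rho^2$.

We say that a learner has *margin complexity* $\Delta$ for $\mathcal F$ if, for every distribution, with probability at least $1-\beta$,
$$\mathrm{err}(h)\le \hat e+\sqrt{\frac{\hat e\,\Delta}{m}}+\frac{\Delta}{\varepsilon m}.\tag{1}$$

**Definition 3.2 (Sketch).** An *$(\alpha,D)$-sketch* of a class $\mathcal T$ is a set $\mathcal G$ of at most $e^D$ functions with the following property. For each $t\in\mathcal T$ there is a random $g\in\mathcal G$ such that $\mathbb P(|g(x)-t(x)|>\alpha)\le1/4$ for every $x$.

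**Lemma 3.1.** Let $\mathcal T$ be a class of $[-1,1]$-valued functions with an $(\alpha,D)$-sketch, where $\alpha=\rho/(2R)$. Then $\{b+Rt: b\in\mathbb R,\ t\in\mathcal T\}$ has an $\varepsilon$-private learner of margin complexity $C(D\ln(2m)+\ln\frac1{\alpha\beta})$.

*Proof.* Let $s$ be the least odd integer with $s\ge8\ln(2m)$. Let $\mathcal H$ consist of the classifiers $\mathrm{sign}(\theta+\mathrm{median}(g_1,\dots,g_s))$ with $g_j\in\mathcal G$ and $\theta\in\alpha\mathbb Z\cap[-3,3]$.

Fix $f=b+Rt$. By Hoeffding's inequality, the median of $s$ independent draws of $g$ misses $t(x_i)$ by more than $\alpha$ with probability at most $e^{-s/8}\le1/(2m)$. Hence some median is $\alpha$-accurate on the whole sample.

Let $b'$ be $b/R$ clipped to $[-2,2]$. If $y_if(x_i)>\rho$, then $y_i(b'+t(x_i))\ge2\alpha$. Rounding $b'$ to the nearest $\theta$ gives a member of $\mathcal H$ with empirical error at most $\hat e$.

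Put $\Delta_0=\ln(2|\mathcal H|/\beta)$. The exponential mechanism [6] on $\mathcal H$ is $\varepsilon$-private. With probability $1-\beta/2$, its output has empirical error at most $\hat e+2\Delta_0/(\varepsilon m)$. By the multiplicative Chernoff bound, with probability $1-\beta/2$, every member of $\mathcal H$ with empirical error $e$ has error at most $e+\sqrt{2e\Delta_0/m}+2\Delta_0/m$. Together these give (1). ∎

We now construct a sketch for the path norm, prove the lower bound, and then construct a sketch for Frobenius norms.

## 4 Reducing Network Size under the Path Norm

Let $\mathcal T^{\rm path}_d$ be the class of functions $(f-f(0))/R$ on $[-1,1]^d$, where $f$ has path norm at most $R$. Sampling the incoming edges of every neuron gives a sketch with $D$ exponential in the depth. To avoid this, we first show that a random path meets a bounded total amount of nonlinearity.

**Lemma 4.1.** Every $t\in\mathcal T^{\rm path}_d$ takes values in $[-1,1]$ and is the value at the root of a finite tree under the recursion
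$$t_v=\pm x_{j(v)}\ \text{ at a leaf},\qquad t_v=\sum_{c\text{ child of }v}p_c\big(t_c-\psi_c(t_c)\big)\ \text{ otherwise}.\tag{2}$$
Here the $p_c$ form a probability vector on the children of each node. Each $\psi_c$ is nondecreasing and 2-Lipschitz, vanishes at $0$, and has total variation $\tau_c\le4$. Moreover, for the random path that descends from any node $v$ according to $p$,
$$\mathbb E\sum_{c\text{ on the path},\ c\ne v}\tau_c\le4.\tag{3}$$

*Proof.* Nodes with $P_u=0$ are constant, and we absorb them into the activations. At the other non-source nodes put
$$t_u=\frac1{P_u}\sum_cw_{uc}\big(f_c-f_c(0)\big),$$
and at a source put $t_u=f_u$. Then $(f_u-f_u(0))/P_u$ is a 1-Lipschitz function of $t_u$ that vanishes at $0$.

Unfold the graph into a tree and set $p_c=|w_{uc}|P_c/P_u$. Absorb the sign of each weight into the function of the child. Add a root above the output, and absorb the factor $P_{\rm out}/R\le1$ in the same way. We obtain $t_v=\sum_cp_c\phi_c(t_c)$, with $\phi_c$ 1-Lipschitz and $\phi_c(0)=0$. (For $t=0$, take one leaf with $\phi_c=0$.)

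Define intervals by $I_v=[-1,1]$ at a leaf and $I_v=\sum_cp_c\phi_c(I_c)$ elsewhere. Each $I_v$ lies in $[-1,1]$ and contains $0$ and all values of $t_v$. Let $\delta_c=|I_c|-|\phi_c(I_c)|\ge0$. Since $|I_v|=\sum_cp_c(|I_c|-\delta_c)$, the expected sum of the $\delta_c$ along the path below $v$ is $2-|I_v|\le2$.

For a suitable sign $\varsigma_c$, the function $\varsigma_c\phi_c$ increases by $|I_c|-\delta_c$ across some subinterval of $I_c$. The rest of $I_c$ has length at most $\delta_c$, so the increase across all of $I_c$ is at least $|I_c|-2\delta_c$. Therefore $\psi_c(s)=s-\varsigma_c\phi_c(s)$ is nondecreasing and 2-Lipschitz on $I_c$, with variation at most $2\delta_c$. Extend it by constants outside $I_c$.

We now have (3) and $t_v=\sum_cp_c\varsigma_c(t_c-\psi_c(t_c))$. Let $\chi_c$ be the product of the signs from the root down to and including $c$. Replacing $t_c$ by $\chi_ct_c$ and $\psi_c(s)$ by $\chi_c\psi_c(\chi_cs)$ gives (2). ∎

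Next we smooth the recursion. Let $Z$ have density $e^{-|z|}/2$. For $\lambda>0$ define
$$\psi^\lambda_c(s)=\mathbb E\,\psi_c(s+\lambda Z),\qquad k_c=(\psi_c^\lambda)',\qquad \kappa_c=\min(k_c,\,2-k_c).$$
Then $0\le k_c\le\min(2,\tau_c/(2\lambda))$ and $|1-k_c|=1-\kappa_c$. Let $t^\lambda_v$ solve (2) with $\psi_c^\lambda$ in place of $\psi_c$. Since $|\psi^\lambda_c|\le\tau_c$, (3) gives $|t_v^\lambda|\le5$.

A node contracts incoming errors by the factor $1-\kappa_c$. The next lemma shows that the errors it creates are essentially proportional to $\kappa_c$. This is why errors do not accumulate with depth.

**Lemma 4.2.**

(a) If $|h|\le\lambda$, then $|\psi_c^\lambda(s+h)-\psi_c^\lambda(s)-k_c(s)h|\le\kappa_c(s)h^2/\lambda$.

(b) If $A\ge1$ and $\lambda\ge2e^{-A/2}$, then $|\partial_\lambda t_v^\lambda|\le A+1$.

(c) If $\lambda\le1$, then $|t_v^\lambda-t_v|\le\lambda(3+2\ln(2/\lambda))$.

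*Proof.* (a) Both $k_c$ and $2-k_c$ are convolutions of nonnegative functions with $e^{-|s|/\lambda}/(2\lambda)$. A shift by $h$ changes each of them by a factor of at most $e^{|h|/\lambda}$. Hence
$$|k_c(s+h)-k_c(s)|\le(e^{|h|/\lambda}-1)\kappa_c(s).$$
Integrate, and use $e^r-1-r\le r^2$ for $0\le r\le1$.

(b) We have $\partial_\lambda\psi^\lambda_c(s)=\mathbb E[Z\psi_c'(s+\lambda Z)]$. The contribution of $|Z|\le A$ is at most $Ak_c(s)$ in absolute value. By the symmetry of $Z$, it is unchanged when $\psi_c'$ is replaced by $\psi'_c-2$, so it is also at most $A(2-k_c(s))$. The contribution of $|Z|>A$ is at most $Ae^{-A}\tau_c/(2\lambda)\le\tau_c/4$.

Differentiate (2) and write $\kappa_c=\kappa_c(t_c^\lambda)$. This gives
$$|\partial_\lambda t_v^\lambda|\le\sum_cp_c\Big((1-\kappa_c)|\partial_\lambda t^\lambda_c|+A\kappa_c+\frac{\tau_c}4\Big).$$
By induction from the leaves, $|\partial_\lambda t_v^\lambda|$ is at most $A$ plus one quarter of the left side of (3).

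(c) The tree is finite, so $t_v^\mu\to t_v$ as $\mu\to0$. Integrate (b) over $0<\mu\le\lambda$, with $A=2\ln(2/\mu)$. ∎

A Newton step linearizes (2) around guesses $g_c$ for the values $t_c^\lambda$. We estimate its result with one path. Draw the random path from $v$. Independently mark each node $c\ne v$ on it with probability $\pi_c=\min(1,\tau_c/\lambda)$. For a marked node put
$$a_c(g)=\frac{k_c(g)}{\pi_c},\qquad b_c(g)=\frac{k_c(g)g-\psi_c^\lambda(g)}{\pi_c},\qquad F_c(y)=(1-a_c(g_c))\,y+b_c(g_c).$$
Let $c_1,\dots,c_N$ be the marked nodes from top to bottom, and define
$$Y=F_{c_1}\circ\dots\circ F_{c_N}(t_{\rm leaf}).$$

**Lemma 4.3.** Fix $x$ and $\lambda\le20$. Suppose that $|g_c|\le5$ and $|g_c-t_c^\lambda|\le\lambda/4$ for all $c$. Then
$$|\mathbb EY-t_v^\lambda|\le\lambda/16,\qquad \mathbb EN^2\le4/\lambda+32/\lambda^2.$$
Moreover, $0\le a_c\le2$ and $|b_c|\le30$ on $[-5,5]$, so $|Y|\le1+30N$.

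*Proof.* Let $y_v=\mathbb EY$ for the path that starts at $v$. The maps are affine and the marks are independent. With $k_c=k_c(g_c)$ we therefore have
$$y_v=\sum_cp_c\big((1-k_c)y_c+k_cg_c-\psi^\lambda_c(g_c)\big).$$
This also holds when $\pi_c=0$, because then $\psi_c=0$. Subtract the recursion for $t^\lambda_v$ and apply Lemma 4.2(a) at $s=g_c$:
$$|y_v-t_v^\lambda|\le\sum_cp_c\Big((1-\kappa_c(g_c))\,|y_c-t_c^\lambda|+\kappa_c(g_c)\frac\lambda{16}\Big).$$
The error is zero at the leaves, so by induction it is at most $\lambda/16$ everywhere.

By (3), the expected number of marks below any node is at most $4/\lambda$. Thus $\mathbb EN\le4/\lambda$. Conditioning on the upper mark of each pair gives $\mathbb E\binom N2\le(4/\lambda)^2$. The last assertions follow from $k_c\le\min(2,\tau_c/(2\lambda))$ and $\tau_c/\pi_c=\max(\tau_c,\lambda)\le20$. ∎

We now alternate Newton steps with small decreases of $\lambda$.

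**Lemma 4.4.** For $0<\alpha\le1/2$, the class $\mathcal T_d^{\rm path}$ has an $(\alpha,D)$-sketch with $D\le\exp(C\ln^3(1/\alpha))\ln(2d)$.

*Proof.* Set
$$\lambda_*=\Big(\frac\alpha{20}\Big)^2,\quad A=2\ln\frac2{\lambda_*},\quad \lambda_i=20\Big(1-\frac1{16(A+1)}\Big)^i,\quad B=\Big\lceil\frac{10^5}{\lambda_*^3}\Big\rceil,\quad \Gamma=B^{-3}\mathbb Z.$$
Let $q$ be the last index with $\lambda_q\ge\lambda_*$. Then $\lambda_q\le2\lambda_*$ and $q\le C\ln^2(1/\alpha)$.

For $0\le i\le q$ we construct a set $\mathcal G_i$ of functions with values in $\Gamma\cap[-5,5]$, depending only on $d,\alpha,i$. The induction hypothesis is that every node $v$ of every tree in Lemma 4.1 has a random $g_v\in\mathcal G_i$ with
$$\mathbb P\big(|g_v(x)-t_v^{\lambda_i}(x)|>\lambda_i/4\big)\le B^{-3}\quad\text{for every }x.\tag{4}$$
For $i=0$ we take $\mathcal G_0=\{0\}$.

*Construction.* Assume (4) for some $i<q$ and let $\lambda=\lambda_i$. Draw the functions $g_c$ for all nodes. Independently draw the path from $v$ and its marks. If $N>B$, let $\hat Y=0$. Otherwise define $\hat Y(x)$ as $Y$ was defined, with guesses $g_c(x)$ and with the values of $a_c,b_c$ rounded toward zero to $\Gamma$. Thus $|\hat Y|\le31B$.

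The new $g_v$ is the average of $B^7$ independent copies of $\hat Y$, clipped to $[-5,5]$ and rounded to $\Gamma$. None of the random choices depends on $x$.

*Accuracy.* Fix $x$. For the analysis, replace each guess that misses $t_c^\lambda(x)$ by more than $\lambda/4$ with $t_c^\lambda(x)$. Let $Y$ be computed from these repaired guesses, with the same path and marks and without truncation or rounding. Lemma 4.3, applied conditionally on the guesses, gives $|\mathbb EY-t_v^\lambda|\le\lambda/16$. The difference $\mathbb E|\hat Y-Y|$ has three sources.

- The event $N>B$ contributes at most $31\,\mathbb EN^2/B\le1116/(\lambda_*^2B)$.
- The event that $N\le B$ and some marked guess was repaired has probability at most $B^{-2}$. It contributes at most $62/B$.
- Otherwise only the rounding matters. There are at most $B$ maps, each is 1-Lipschitz, and each adds an error of at most $(31B+1)B^{-3}$. This contributes at most $32/B$.

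By Chebyshev's inequality, the average is within $31/B$ of $\mathbb E\hat Y$ except with probability $B^{-3}$. Clipping cannot increase the distance to $t^\lambda_v$, and the last rounding adds at most $1/B$. All these additional errors sum to at most $1242/(\lambda_*^2B)\le\lambda/16$.

Finally, Lemma 4.2(b) gives $|t_v^{\lambda_i}-t_v^{\lambda_{i+1}}|\le\lambda_i/16$. The total error is at most $3\lambda_i/16\le\lambda_{i+1}/4$, which proves (4) for $i+1$.

*Counting.* A nonzero $\hat Y$ is determined by $N\le B$, one of $2d$ signed coordinates, and, for each mark, a member of $\mathcal G_i$ and two tables. Each table has at most $11B^3$ entries, with at most $61B^3$ possible values per entry. Let $\mathcal G_{i+1}$ contain all clipped and rounded averages of $B^7$ functions of this form. Then
$$\ln|\mathcal G_{i+1}|\le B^{13}\big(\ln|\mathcal G_i|+\ln(2d)\big).$$
Hence $\ln|\mathcal G_q|\le(2B^{13})^q\ln(2d)$, which is the claimed size.

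By (4) and Lemma 4.2(c), with probability at least $3/4$ the estimate at the root misses $t(x)$ by at most $\lambda_q/4+\lambda_q(3+2\ln(2/\lambda_q))\le\alpha$. ∎

**Theorem 4.1.** Let $\mathcal F$ be the class of all networks on $[-1,1]^d$ with path norm at most $R$, of any depth and width. There is an $\varepsilon$-private learner for $\mathcal F$ with margin complexity
$$\Delta=\exp\big(C\ln^3(2\Lambda)\big)\ln(2d)\ln(2m)+C\ln(1/\beta).$$

*Proof.* Apply Lemmas 3.1 and 4.4 with $\alpha=1/(2\Lambda)$. ∎

**Sample size.** If some network in $\mathcal F$ separates the distribution with margin $\rho$, then constant error and confidence need only $\exp(O(\ln^3(2\Lambda)))\cdot\tilde O(\ln(2d)/\varepsilon)$ examples. The number of neurons and layers does not appear, even inside a logarithm.

## 5 Ruling Out a Polynomial Bound

Fix an integer $T\ge1$, and let $K=4^T$ and $H=2KT$. Take the complete binary tree of height $H$, with $n=2^H$ leaves. Its inputs are bits $z_\omega$ at the leaves and *controls* $u_0,\dots,u_H\in[0,1]$. A leaf has value $U_\omega=z_\omega$. A node $v$ of height $h\ge1$, with children $v0$ and $v1$, has value
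$$U_v=\max\Big\{0,\ \frac{U_{v0}+U_{v1}}2-u_h\Big\}.$$
The output is $U_{\rm root}-u_0$, and the path norm is $H+2$.

We now define the input distribution. *Slot* $s$ consists of the heights $2s-1$ and $2s$. For each $j\le T$, choose one *active* slot $s_j$ uniformly and independently from $\{(j-1)K+1,\dots,jK\}$. Set $u_{2s_j-1}=4^{1-j}/2$ and $u_0=4^{-T}/2$. All other controls are zero.

Give the root an independent uniform bit $\xi$, and let the label be $y=2\xi-1$. Bits are passed down two levels at a time. Consider a node $v$ of height $2s$ with bit $b$.

- If $s$ is inactive, all four grandchildren receive $b$.
- If $s$ is active, draw a fresh uniform bit $r$ for this node. Grandchild $vii'$ receives $r\oplus i\oplus\big((1-b)\,i'\big)$.

The bits that reach the leaves form $z$.

**Lemma 5.1.**

(a) Always $y\,(U_{\rm root}-u_0)=4^{-T}/2$.

(b) Fix a set $S$ of leaves. With probability at least $1-|S|/K^T$ over the active slots, $z_S$ is independent of $y$ conditionally on those slots.

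*Proof.* (a) We show by induction that at each even height the value of a node equals its bit times a common scale. The scale is $1$ at the leaves, and an inactive slot preserves it.

Suppose the scale below an active slot is $a$, so that its control is $a/2$. If $b=1$, one child sees the bits $(1,1)$ and the other sees $(0,0)$. Their values are $a/2$ and $0$, so $U_v=a/4$. If $b=0$, each child sees one $0$ and one $1$, so $U_v=0$. Hence $U_{\rm root}=4^{-T}\xi$.

(b) Call the leaves in $S$ *exposed*. Call a node of height $2s$ exposed if it has at least one exposed grandchild when $s$ is inactive, and at least two when $s$ is active.

We claim that if $v$ is not exposed, then the law of the bits of $S$ below $v$ does not depend on the bit of $v$. The four subtrees below its grandchildren are independent given their bits. By induction, only the bits of exposed grandchildren matter. In an inactive slot there are none. In an active slot there is at most one, and its bit is uniform for either value of $b$. This proves the claim.

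Let $n_j$ be the number of exposed nodes of height $2jK$, so $n_0=|S|$. Condition on $s_1,\dots,s_{j-1}$, which determine the exposed nodes of height $2(j-1)K$. Let $\nu_s$ be the number of their ancestors of height $2s$, starting from $\nu_{(j-1)K}=n_{j-1}$.

At most $\nu_{s-1}-\nu_s$ nodes of height $2s$ have two or more such ancestors as grandchildren. So $s_j=s$ implies $n_j\le\nu_{s-1}-\nu_s$. The sum over the $K$ choices of $s$ telescopes, giving $\mathbb En_j\le\mathbb En_{j-1}/K$. The root is therefore exposed with probability at most $|S|/K^T$. ∎

We turn this into a privacy lower bound by hiding each leaf among many irrelevant coordinates.

**Theorem 5.1.** Let $\Lambda\ge256$, $d\ge2^\Lambda$ and $T=\lfloor(\log_2\Lambda-3)/5\rfloor$. Let $\mathcal F$ be the class of layered ReLU networks with a linear output, no biases, depth at most $\Lambda$, and $\prod_l\|\mathbf W_l\|_{1,\infty}\le R$.

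Suppose an $\varepsilon$-private learner, given $m$ examples, has error at most $1/4$ with probability at least $1/2$ on every distribution over $[0,1]^d\times\{\pm1\}$ for which some $f\in\mathcal F$ satisfies $yf(x)>\rho$ almost surely. Then
$$m\ \ge\ \frac{4^{T^2}\ln d}{20\,\varepsilon}.$$
The learner may output an arbitrary classifier.

*Proof.* We have $\Lambda\ge2^{5T+3}$ and $H\le2^{3T}\le\Lambda/32$, so $n\le d^{1/32}$. Let $M=\lceil\sqrt d\rceil$. Then $\sqrt M\ge100n$ and $nM+H+1\le d$. An input consists of the controls and one block of $M$ bits for each leaf, padded with zeros.

*The targets.* For $a\in[M]^n$ define a distribution $\mathcal D_a$ as follows. Draw the controls, $y$ and $z$ as above. Put $z_\omega$ in position $a_\omega$ of block $\omega$, and fill all other positions of the blocks with independent uniform bits. Let $f_a$ be the tree network that reads the positions $a_\omega$, multiplied by $R/(H+2)$.

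Divide the values at height $h$ by $h+1$, and copy the nonnegative controls forward through ReLUs of weight one. This writes $f_a$ as a layered network of depth $H+1$. Its hidden rows have $\ell_1$ norm $1$ and its output row has $\ell_1$ norm $R$, so $f_a\in\mathcal F$. By Lemma 5.1(a), its margin on $\mathcal D_a$ is $R/(2\cdot4^T(H+2))>\rho$.

*One classifier for many targets.* Run the learner on any fixed dataset of size $m$. Every other dataset differs from it in at most $m$ examples. So, for each $a$, the output has error at most $1/4$ on $\mathcal D_a$ with probability at least $e^{-\varepsilon m}/2$. By averaging, a single classifier $h$ has error at most $1/4$ for all $a$ in a set $E$ with $|E|\ge M^ne^{-\varepsilon m}/2$.

Let $a$ be uniform on $E$. Choose a largest set $S$ of leaves, possibly empty, for which some assignment $a^*$ has $\mathbb P(a_S=a^*)\ge M^{-|S|/2}$. This probability is at most $2e^{\varepsilon m}M^{-|S|}$, so
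$$|S|\ln M\le2(\varepsilon m+\ln2).\tag{5}$$
From now on, condition on $a_S=a^*$. By maximality, for every set $S'$ disjoint from $S$, each value of $a_{S'}$ has probability at most $M^{-|S'|/2}$. The classifier $h$ has error at most $1/4$ on the mixture $\bar{\mathcal D}=\mathbb E_a\mathcal D_a$.

*The other blocks look uniform.* Condition on $y$, the slots and $z$. The blocks outside $S$ are independent of those in $S$. Their density with respect to the uniform distribution is
$$G(x)=\mathbb E_a\prod_{\omega\notin S}2\cdot\mathbf 1\{x_{\omega,a_\omega}=z_\omega\}.$$
For uniform $x$ and an independent copy $a'$ of $a$,
$$\mathbb E_xG^2=\mathbb E\,2^{\#\{\omega\notin S:\ a_\omega=a'_\omega\}}=\sum_{S'\cap S=\emptyset}\mathbb P(a_{S'}=a'_{S'})\le(1+M^{-1/2})^n\le e^{0.01}.$$
Replacing these blocks by uniform bits therefore changes $\bar{\mathcal D}$ by at most $\frac12\sqrt{e^{0.01}-1}<0.06$ in total variation.

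After this replacement, the input is a function of the slots, $z_S$ and independent noise. By Lemma 5.1(b), every classifier then has error at least $\frac12(1-|S|/K^T)$. The error of $h$ is at most $0.31$, so $|S|\ge0.38K^T$. With (5), this gives
$$\varepsilon m\ge0.095\,K^T\ln d-\ln2\ge\frac{4^{T^2}\ln d}{20}.\qquad∎$$

**Sample size.** Take $d=\lceil2^\Lambda\rceil$. By [15, Theorem 2], the networks of depth $L$ in $\mathcal F$ have Rademacher complexity $O(R\sqrt{(L+\ln d)/m})$. So $O(\Lambda^3)$ examples suffice without privacy, while $\Lambda^{\Omega(\log\Lambda)}$ are needed with it. In particular, no private margin bound for these norms is polynomial in $\Lambda$, the depth, and the logarithms of the width and dimension.

## 6 Reducing Width, Depth and Dimension under Frobenius Norms

Let $\mathcal T^{F}_k$ be the class of layered networks on the unit ball of $\mathbb R^k$ in which $\|\mathbf W_l\|_F=1$ and $\sigma_l(0)=0$ for all $l$. Write $z_l=\mathbf W_lh_{l-1}$, so that $\|z_l\|,\|h_l\|\le1$. We begin with a single neuron.

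**Lemma 6.1.** Let $w\in\mathbb R^p$ with $\|w\|\le1$, and write $Q=1+\|y\|^2$ for $y\in\mathbb R^p$.

(a) There is a random vector $\zeta$, described by $O(\log 2p)$ bits, with $\mathbb E\zeta=w$ and $\mathbb E\langle\zeta,y\rangle^2\le4\|y\|^2$ for all $y$.

(b) Let $\phi$ be 1-Lipschitz, with $\phi(0)=0$, and constant on each side of $[-1,1]$. For each integer $J\ge1$ there is a random function $E$, of expected description length $O(J^2\log2p)$, such that for all $y$,
$$\mathbb E\big(E(y)-\phi(\langle w,y\rangle)\big)^2\le Q/24,\qquad\big(\mathbb EE(y)-\phi(\langle w,y\rangle)\big)^2\le2^{-J}Q.$$

*Proof.* (a) For $w_j\ne0$ let $c_j=2\min(\lceil1/|w_j|\rceil,p)$. Take $\zeta=\mathrm{sign}(w_j)c_je_j$ with probability $|w_j|/c_j$, and $\zeta=0$ with the remaining probability. This is possible since $|w_j|/c_j\le(w_j^2+1/p)/2$. The second moment bound follows from $|w_j|c_j\le4$.

(b) The function $\phi_n(s)=\lfloor n\phi(\lfloor ns\rfloor/n)\rfloor/n$ is within $2/n$ of $\phi$. It is determined by $2n$ increments in $\{0,\pm1/n\}$. Let $E_n(y)$ be $\phi_n$ applied to the average of $n$ independent copies of $\langle\zeta,y\rangle$. It has mean squared error at most $8Q/n$ and takes $O(n\log2p)$ bits.

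Let $B_i$ be Bernoulli with mean $2^{-i}$. With all terms independent and primes denoting fresh copies, set
$$E=E_n+\sum_{i=1}^J2^iB_i\big(E_{2^in}-E'_{2^{i-1}n}\big).$$
Its mean is that of $E_{2^Jn}$, so its squared bias is at most $8Q/(2^Jn)$. Its variance is at most $(8+48J)Q/n$. Only terms with $B_i=1$ need a description, so the expected length is $O(nJ\log2p)$. Take $n=1536J$. ∎

Next we remove the width.

**Lemma 6.2.** Let $0<\eta\le1$. Consider the functions $\langle u,z_l(x)\rangle$ with $\|u\|\le1$ and $l\le\ell$, over all networks in $\mathcal T^F_k$. They have an $(\eta,D)$-sketch with $D\le C\ell^3\eta^{-2}\ln^3(2k\ell/\eta)$.

*Proof.* If row $j$ of $\mathbf W_l$ has norm $a_j$, then $|z_{l,j}|\le a_j$. We may thus assume that its activation is constant on each side of $[-a_j,a_j]$. Let $K=2^J$ be the least power of two with $K\ge(150\ell/\eta)^2$.

We construct random matrices $\tilde{\mathbf W}_l$ of Frobenius norm $1$ and random vector functions $y_{l-1}(x)$, so that $\tilde z_l=\tilde{\mathbf W}_ly_{l-1}$ approximates $z_l$. Start with $\tilde{\mathbf W}_1=\mathbf W_1$ and $y_0=x$.

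Let $p_j$ be the squared norm of column $j$ of $\mathbf W_{l+1}$, and ignore neurons with $p_j=0$. Let $\mu_j$ be the least positive integer for which $\mu_j\sqrt{p_j}$ bounds the norm of row $j$ in both $\mathbf W_l$ and $\tilde{\mathbf W}_l$. Then
$$\sum_jp_j\mu_j^2\le(\sqrt2+1)^2\le6.$$
Let $w_j$ be row $j$ of $\tilde{\mathbf W}_l$ divided by $\mu_j\sqrt{p_j}$, and let $\phi_j(s)=\sigma_{l,j}(\mu_j\sqrt{p_j}\,s)/(\mu_j\sqrt{p_j})$. Lemma 6.1(b) applies to each pair $(w_j,\phi_j)$.

Draw $j_1,\dots,j_K$ independently from $p$. Draw an independent estimator $E^{(i)}$ for each pair $(w_{j_i},\phi_{j_i})$. Set
$$y_{l,i}=\mu_{j_i}E^{(i)}(y_{l-1})/\sqrt K.$$
Column $i$ of $\tilde{\mathbf W}_{l+1}$ is column $j_i$ of $\mathbf W_{l+1}$ divided by $\sqrt{Kp_{j_i}}$.

Fix $x$, put $Q_l=1+\|y_l\|^2$, and condition on the earlier layers. Then $\tilde z_{l+1}$ is a sum of $K$ independent, identically distributed vectors. Its mean is $\mathbf W_{l+1}(\sigma_l(\tilde z_l)+b)$, where $\|b\|^2\le6Q_{l-1}/K$. Its total variance is at most $\mathbb E\|y_l\|^2/K$, and
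$$\mathbb E\|y_l\|^2\le2\|\tilde z_l\|^2+Q_{l-1}/2.$$

Now remove the conditioning and let $e_l=(\mathbb E\|\tilde z_l-z_l\|^2)^{1/2}$. If $e_l\le1$ and $\mathbb EQ_{l-1}\le18$, these bounds give $\mathbb EQ_l\le18$ and
$$e_{l+1}\le e_l+\sqrt{108/K}+\sqrt{18/K}\le e_l+15/\sqrt K.$$
Since $e_1=0$ and $Q_0\le2$, induction gives $e_l\le\eta/10$ for $l\le\ell$.

Finally, estimate $\langle\tilde{\mathbf W}_l^Tu,y_{l-1}\rangle$ by averaging $K$ samples from Lemma 6.1(a). The total root mean squared error is at most $\eta/5$, so the error exceeds $\eta$ with probability at most $1/25$.

The resulting function is determined by these samples, the estimators, and the integers $\mu_{j_i}$, which we write in unary. Its expected description length is $O(\ell KJ^2\log(k+K))$. If the length exceeds ten times this bound, use the zero function. The total failure probability is at most $1/25+1/10<1/4$. ∎

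To remove the depth, we show that the network is close to a small decision tree over logarithmically many such functions.

**Lemma 6.3.** For $0<\alpha\le1/2$, the class $\mathcal T_k^F$ has an $(\alpha,D)$-sketch with $D\le C\alpha^{-2}\ln^8(2k/\alpha)$.

*Proof.* Let $\eta=\alpha/16$ and $\ell=\lceil2\log_2(2/\alpha)\rceil$. By appending scalar identity layers, we may assume that the depth exceeds $\ell$.

Let $\mathbf W$ have Frobenius norm $1$ and two largest singular values $a\ge b$, with $b=0$ if there is only one. Let $u,v$ be its leading left and right singular vectors, and put $\gamma=(a^2-b^2)/(2a)$. If $\|h\|\le1$ and $s=\langle v,h\rangle\ge0$, then
$$\|\mathbf Wh-\gamma u\|^2\le(as-\gamma)^2+b^2(1-s^2)\le\frac{(a^2+b^2)^2}{4a^2}\le\frac12.$$
The middle inequality holds because the quadratic is convex in $s$ and equality holds at $s=0$ and $s=1$.

Consequently, if $\|h\|\le r$, $\varsigma\in\{\pm1\}$ and $\varsigma\langle u,\mathbf Wh\rangle\ge-2\eta$, then
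$$\|\mathbf Wh-\varsigma\gamma ru\|\le r/\sqrt2+2\eta.\tag{6}$$
Indeed, when $\varsigma\langle u,\mathbf Wh\rangle<0$, first remove from $h$ its component along $v$. This moves $\mathbf Wh$ by at most $2\eta$.

Let $r_0=1$ and $r_l=r_{l-1}/\sqrt2+2\eta$, so that $r_l\le2^{-l/2}+7\eta$. We assign centers to a binary tree of depth $\ell$. The root has center $0$. A center $c$ at depth $l-1$ has the two children
$$\sigma_l(\mathbf W_lc\pm\gamma_lr_{l-1}u_l),$$
where $u_l,\gamma_l$ belong to $\mathbf W_l$. We choose the sign by comparing an estimate of $\langle u_l,z_l(x)\rangle$ with the stored number $\langle u_l,\mathbf W_lc\rangle$. A leaf stores the output of the remaining layers on its center. All stored numbers are clipped to $[-3,3]$ and rounded to $\eta\mathbb Z$.

Suppose all $\ell$ estimates are $\eta$-accurate. By (6) and induction, the center reached at depth $l$ is within $r_l$ of $h_l(x)$. It has norm at most $3$, so clipping has no effect. The remaining layers are 1-Lipschitz, so the final error is at most $r_\ell+\eta\le\alpha$.

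For each estimate, use the median of $O(\log2\ell)$ draws from Lemma 6.2. All are then accurate with probability at least $3/4$. The tree itself takes $O(\alpha^{-2}\log(1/\alpha))$ bits. Adding the description lengths gives the claim. ∎

A frozen random projection now removes the input dimension.

**Theorem 6.1.** Let $\mathcal F$ be the class of all layered networks on the unit ball of $\mathbb R^d$ with $\prod_l\|\mathbf W_l\|_F\le R$, of any depth and width. There is an $\varepsilon$-private learner for $\mathcal F$ with margin complexity
$$\Delta=C\Lambda^2\ln^9(2m/\beta).$$

*Proof.* We may assume $\Lambda^2\le m$, since otherwise (1) is trivial. Let $k=\lceil4(\sqrt m+\sqrt{2\ln(4/\beta)})^2\rceil$. Draw a $k\times d$ matrix $\mathbf G$ with independent $\mathcal N(0,1/k)$ entries. Map each input $x$ to the point $x'$ of the unit ball nearest to $\frac23\mathbf Gx$.

For $p\le k$, the singular values of a standard Gaussian $k\times p$ matrix lie within $\sqrt p+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ [4]. Hence, with probability at least $1-\beta/2$,
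$$\tfrac12\|x\|\le\|\mathbf Gx\|\le\tfrac32\|x\|$$
on the span of the sample. On this event there is a matrix $\mathbf B$ with $\|\mathbf B\|\le3$ and $\mathbf Bx_i'=x_i$ for all $i$.

For $f\in\mathcal F$, replace $\mathbf W_1$ by $\mathbf W_1\mathbf B$. This gives a network $f'$ with $f'(x_i')=f(x_i)$ and product of Frobenius norms at most $3R$.

Subtract $h_l(0)$ from layer $l$ of $f'$ and divide by $\prod_{j\le l}\|\mathbf W_j\|_F$. Absorb the remaining factor, which is at most $1$, into the output activation. This shows that $f'=f'(0)+3Rt$ for some $t\in\mathcal T^F_k$. (If a matrix vanishes, take $t=0$.)

Apply Lemmas 3.1 and 6.3 to the projected examples, with $\alpha=1/(6\Lambda)$ and failure probability $\beta/2$. Both the privacy guarantee and (1) for the projected class hold for each fixed $\mathbf G$, which is independent of the sample. ∎

**Sample size.** The class contains all linear functions of norm at most $R$. So the resulting sample size $\tilde O(\Lambda^2/\varepsilon)$ is optimal up to logarithms [18]. Compared with Theorem 3.1, both the width and the extra exponential factor in the depth are gone.

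## 7 Conclusion

Deep networks admit private margin guarantees that do not depend on their depth or width. Under Frobenius norms the guarantee matches that of linear classifiers up to logarithms. Under the path norm, quasi-polynomial dependence on $\Lambda$ is both sufficient and necessary.

We have not determined the exact quasi-polynomial, which lies between $\exp(\Omega(\log^2\Lambda))$ and $\exp(O(\log^3\Lambda))$. The lower bound concerns pure privacy only, and approximate privacy may allow a polynomial bound. Our learners are improper and search an exponentially large set, so the results concern sample size and not running time.
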